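# The Possible Sample-Complexities of General Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction with $K$ hypotheses costs $O(\log K)$ mistakes, whereas reinforcement learning with $K$ history-based environments can cost $\Omega(K)$. We determine which kinds of environment lead to which rate. For discounted reinforcement learning without resets we prove a dichotomy. Near any family of environments, either Solomonoff's logarithmic bound holds for every countable class and every accuracy, or some classes of size $K$ force $K/2$ mistakes. A condition on pairs of environments decides between the two. For episodic problems at a fixed accuracy we find all rates. Apart from $0$ and $\infty$, they are $\log K$ and, up to a logarithmic factor, $K,K^{1/2},K^{1/3},\dots$. Every one of them occurs, and a single Bayesian algorithm attains them all.

## 1 Introduction

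We ask how the sample-complexity of reinforcement learning in a known class of history-based environments depends on the kind of environments in the class. Lattimore and Hutter (2014) showed that for $K$ arbitrary environments it is linear in $K$ up to logarithmic factors. Prediction is exponentially easier: in any countable class the number of mistakes is $O(\log 1/w_\mu)$, where $w_\mu$ is the prior weight of the truth (Solomonoff, 1978; Hutter, 2005). Lattimore and Hutter note that their algorithm BayesExp is not optimal in all classes. They ask for a characterisation of difficulty, for problem-dependent bounds, and for an extension to countable classes.

We address these questions by fixing an arbitrary family of local dynamics and studying all classes built from it. There are three results.

1. **A dichotomy (Theorems 2 and 4).** A *decoy* is a pair of environments that look identical while the agent acts near-optimally for the first, although the second has a higher optimal value. Near a family without decoys, every countable class can be learned with $O(\log\frac1{w_\mu\delta})$ mistakes. Near a family with a decoy there are classes of size $K$ that force $K/2$ mistakes. This holds for every discount factor, with no Markov or connectedness assumption.

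2. **A characterisation with universal constants (Theorem 7).** For episodic problems, including the case $\gamma=0$, the minimax sample-complexity lies between $\rho_{\lfloor K/2\rfloor}/96-1$ and $24\max\{1,\rho_{6K}\}\log\frac K\delta$. Here $\rho_k$ is an information ratio computed from a single episode.

3. **All rates (Theorem 8).** Every non-degenerate episodic problem has a combinatorial depth $j\in\{1,2,\dots,\infty\}$. If likelihood ratios are bounded, then its sample-complexity is
$$\Theta\left(\Big(K\log\frac1\delta\Big)^{1/j}\Big(\log\frac K\delta\Big)^{1-1/j}\right).$$
Without that assumption the exponent of $K$ is still $1/j$. The family may be infinite and need not satisfy any regularity condition.

Earlier bounds for finite classes are polynomial in $K$ in general (Diuk et al., 2009; Lattimore et al., 2013; Lattimore and Hutter, 2014). Alternatives that agree with the truth under its optimal policy are classical in adaptive control (Graves and Lai, 1997), and they explain why the Bayes-optimal policy can fail (Orseau, 2010). We borrow the word decoy from Slivkins et al. (2025), who use a related notion to characterise when the greedy algorithm fails in stationary problems. Our dichotomy concerns all algorithms, and environments that never repeat.

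The information ratio is due to Russo and Van Roy (2014). Related quantities govern the growth of regret with time (Foster et al., 2021; Lattimore, 2022), and that growth has been classified for finite partial monitoring (Bartók et al., 2014). Here time is unbounded and the variable is $K$. The closest results to our intermediate rates concern apple tasting (Helmbold et al., 2000; Chase and Mehalel, 2024), where deterministic learners with $K$ experts can be forced to make order $\sqrt{T\log K}$ mistakes in $T$ rounds. We take from Chase and Mehalel the idea of increasing the weight of a hypothesis with the mistakes that would have been made if it were true.

## 2 Notation

**Histories and Environments.** The sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ of actions, observations and rewards are finite, and $\mathcal H:=\mathcal A\times\mathcal O\times\mathcal R$. The length of a history $x\in\mathcal H^*$ is $|x|$. An environment $\nu$ specifies the distribution of the next observation and reward after each history and action. We write $\nu(x)$ for the probability of the observations and rewards in $x$ given its actions. If $\nu(x)>0$, then $\nu|x$ is the environment $y\mapsto\nu(y|x):=\nu(xy)/\nu(x)$.

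**Values and Mistakes.** As in Lattimore and Hutter (2014), policies are deterministic unless stated otherwise. A policy $\pi$ and an environment $\mu$ induce a measure $\mu^\pi$ on infinite histories. Fix $\gamma\in[0,1)$, and let $V^\pi_\nu(x)$, $V^*_\nu(x)$ and $Q^*_\nu(x,a)$ be the usual discounted values. The empty history is omitted from the notation. The *gap* of action $a$ at $x$ is $V^*_\nu(x)-Q^*_\nu(x,a)$. By telescoping, $V^*_\nu-V^\pi_\nu$ is the expected discounted sum of the gaps of the actions taken by $\pi$. Time-step $t$ is a *mistake* if
$$V^*_\mu(x_{<t})-V^\pi_\mu(x_{<t})>\varepsilon .$$

**Families.** Let $\operatorname{dist}(\nu,\nu'):=\sup_y2^{-|y|}|\nu(y)-\nu'(y)|$, and identify environments at distance zero. This is the topology of pointwise convergence, so the space of environments is compact. By truncating the horizon, $V^\pi_\nu$ is jointly continuous in $(\nu,\pi)$, where policies converge pointwise. Likewise $V^*_\nu$ is continuous, and $\nu\mapsto Q^*_\nu(y,a)$ is continuous wherever $\nu(y)>0$.

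A *family* is a non-empty closed set $\mathcal E$ of environments that contains $\theta|x$ whenever $\theta\in\mathcal E$ and $\theta(x)>0$. Any set of environments generates a family by conditioning and then taking the closure. For $\zeta>0$ define
$$\mathcal E_\zeta:=\{\nu:\operatorname{dist}(\nu|x,\mathcal E)\le\zeta\text{ whenever }\nu(x)>0\}\supseteq\mathcal E .$$
These environments always look locally like a member of $\mathcal E$, but may drift or occasionally change regime. By enlarging $\mathcal O$ we assume that there is an observation $\bot$ that members of $\mathcal E$ never emit.

**Decoys.** Let $\alpha>0$. A history $y$ is *$\alpha$-greedy* for $\theta$ if, for each $t\le|y|$, we have $\theta(y_{<t})>0$ and the $t$th action of $y$ has gap less than $\alpha$ in $\theta$ at $y_{<t}$. A pair $\theta,\theta'\in\mathcal E$ is an *$\alpha$-decoy* if
$$\theta'(y)=\theta(y)\text{ for all }y\text{ that are }\alpha\text{-greedy for }\theta,\qquad\text{and}\qquad V^*_{\theta'}\ge V^*_\theta+\alpha .$$
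Let $\alpha^*$ be the supremum of the $\alpha$ for which an $\alpha$-decoy exists, with $\alpha^*:=0$ if there is none.

For example, $\alpha^*=0$ if all members of $\mathcal E$ have the same optimal value, however little an action reveals about the others. It is also zero if a known finite-state system is driven by an exogenous input of unknown law, and each observation displays the current state and input. The family of two-armed Bernoulli bandits has $\alpha^*>0$.

We repeatedly use Ville's inequality: a non-negative supermartingale with initial mean at most $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

## 3 Algorithm

Let $\mathcal M$ be a countable class with positive prior weights $w_\nu$ summing to one. We use the square-root posterior $p_x(\nu)\propto w_\nu\sqrt{\nu(x)}$ of Walker and Hjort (2001). Write $\mathbb E_x$ and $\operatorname{Var}_x$ for the mean and variance over $\nu\sim p_x$. Given an integer $n$, define
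$$\bar Q(x,a):=\mathbb E_xQ^*_\nu(x,a),\qquad \Delta(x):=\max_{|y|\le n}\operatorname{Var}_x\sqrt{\nu(y|x)} .$$

> **Algorithm 1**
>
> **Inputs:** $\mathcal M$, $w$, $\alpha>0$ and $n\in\mathbb N$.
>
> Call a history $x$ a *trigger* if $\Delta(x)>1/n$. At history $x$:
>
> 1. If some prefix $x'$ of $x$ with $|x|-|x'|<n$ is a trigger, then the agent is *exploring* and all actions are *allowed*.
> 2. Otherwise $a$ is allowed if $\bar Q(x,a)>\max_{a'}\bar Q(x,a')-\alpha$.
> 3. Take an allowed action uniformly at random.

At histories that are impossible in every environment, all actions are allowed. We denote this stochastic policy by $\tilde\pi$. Its randomness is removed in Section 4.

BayesExp explores whenever one plausible environment disagrees with the mixture. Algorithm 1, like the information-gain agent of Lattimore (2013), explores only when substantial posterior mass disagrees. A true environment with small posterior weight must therefore be discovered through near-optimal actions, and this is where decoys matter.

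A continuation $y$ of $x$ is *allowed* if each of its actions is allowed where it is taken. For the true environment $\mu\in\mathcal M$ define
$$h(x):=\max\Big\{\mathbb E_x\big(\sqrt{\nu(y|x)}-\sqrt{\mu(y|x)}\big)^2:\ y\text{ allowed after }x,\ |y|\le2n\Big\}.$$

**Lemma 1.** *With $\mu^{\tilde\pi}$-probability at least $1-\delta$, the number of $t$ with $h(x_{<t})>n^{-2}$ is at most $4n^3|\mathcal A|^{2n}\log\frac{2n}{w_\mu\delta}$.*

*Proof.* Let $M(x):=\sum_\nu w_\nu\sqrt{\nu(x)/\mu(x)}$, which starts at $1$ and is never below $w_\mu$. Let $\tilde\pi(y|x)$ be the product of the probabilities of the actions in $y$. Given $x$, the expectation of $M$ after $i$ further steps is
$$M(x)\Big(1-\frac12\sum_{y\in\mathcal H^i}\tilde\pi(y|x)\,\mathbb E_x\big(\sqrt{\nu(y|x)}-\sqrt{\mu(y|x)}\big)^2\Big).$$
Thus $M$ is a supermartingale. Allowed continuations have $\tilde\pi(y|x)\ge|\mathcal A|^{-|y|}$, so the expectation after $2n$ steps is at most $M(x)e^{-ch(x)}$, where $c:=|\mathcal A|^{-2n}/2$.

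Fix a residue class of time-steps modulo $2n$. Along it, the process $M(x_{<t})\exp(c\sum_{t'<t}h(x_{<t'}))$ is a supermartingale, where $t'$ ranges over the same class. By Ville's inequality, with probability at least $1-\delta/(2n)$ the sum of $h$ over the class is at most $c^{-1}\log\frac{2n}{w_\mu\delta}$. Adding the $2n$ classes proves the lemma. □

## 4 Upper Bound on Sample-Complexity

**Theorem 2.** *Let $\mathcal E$ be a family and $\varepsilon>\big(1+\frac1{1-\gamma}\big)\alpha^*$. There are $\zeta>0$ and $C<\infty$, depending only on $\mathcal E$, $\gamma$ and $\varepsilon$, with the following property. For every countable $\mathcal M\subseteq\mathcal E_\zeta$, every prior $w$ and every $\delta\le1/2$, there is a deterministic policy $\pi$ such that*
$$\mu^\pi\left(\sum_{t=1}^\infty\mathbb 1\{V^*_\mu(x_{<t})-V^\pi_\mu(x_{<t})>\varepsilon\}>C\log\frac1{w_\mu\delta}\right)\le\delta\qquad\text{for all }\mu\in\mathcal M .$$

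**Proof Overview**

(a) When the agent is not exploring, its posterior is concentrated near one member $\theta$ of $\mathcal E$.

(b) If $h$ is also small, then the truth nearly agrees with $\theta$ on greedy histories. As there is no decoy, its optimal value is not much larger than that of $\theta$.

(c) The agent then collects almost the optimal value of $\theta$, so the time-step is not a mistake. Lemma 1 bounds the number of other time-steps.

Fix $\alpha>\alpha^*$ with $\alpha+\alpha/(1-\gamma)<\varepsilon$.

**Lemma 3.** *For all sufficiently large $n$ the following holds for every countable $\mathcal M\subseteq\mathcal E_{1/n}$, every prior and every $\mu\in\mathcal M$. Suppose that $\mu(x)>0$, the agent is not exploring at $x$, and $h(x)\le n^{-2}$. Then every deterministic policy $\pi$ that takes only allowed actions satisfies $V^*_\mu(x)-V^\pi_\mu(x)\le\varepsilon$.*

*Proof.* Suppose there are counter-examples $(\mathcal M,w,\mu,x,\pi)$ for infinitely many $n$. We suppress their dependence on $n$. By compactness, pass to a subsequence along which:

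- $\mu|x$ converges to some $\theta'\in\mathcal E$;
- the policies $y\mapsto\pi(xy)$ converge to a policy $\pi'$;
- the law of $\nu|x$ under $p_x$ converges weakly to a law on $\mathcal E$.

Since $\Delta(x)\le1/n$, every function $\nu\mapsto\sqrt{\nu(y)}$ has variance zero under the limiting law. This law is therefore a point mass at some $\theta\in\mathcal E$.

We record two consequences. If $\theta(y)>0$, then
$$\bar Q(xy,a)=\frac{\mathbb E_x\big[\sqrt{\nu(y|x)}\,Q^*_{\nu|x}(y,a)\big]}{\mathbb E_x\sqrt{\nu(y|x)}}\longrightarrow Q^*_\theta(y,a).\tag{1}$$
Since $h(x)\to0$,
$$\theta'(y)=\theta(y)\quad\text{for every }y\text{ that is allowed after }x\text{ for all large }n.\tag{2}$$

**Step 1: The Optimal Values.** By (1), every history that is $\alpha$-greedy for $\theta$ is allowed for all large $n$. By (2), $\theta$ and $\theta'$ agree on these histories. They do not form an $\alpha$-decoy, so $V^*_{\theta'}<V^*_\theta+\alpha$.

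**Step 2: Future Exploration.** Every $y$ consistent with $\pi'$ is allowed for all large $n$. Hence (2) gives $V^{\pi'}_{\theta'}=V^{\pi'}_\theta$. Fix such a $y$ with $\theta(y)=\theta'(y)>0$. We claim that $xy$ is not a trigger for large $n$.

If it is a trigger, then $yz$ is allowed after $x$ for all $|z|\le n$. For $\nu$ with $\nu(xy)>0$,
$$\sqrt{\mu(y|x)}\Big|\sqrt{\nu(z|xy)}-\sqrt{\mu(z|xy)}\Big|\le\Big|\sqrt{\nu(yz|x)}-\sqrt{\mu(yz|x)}\Big|+\Big|\sqrt{\nu(y|x)}-\sqrt{\mu(y|x)}\Big| .$$
Square this and average over $p_{xy}$, which is at most $p_x/\mathbb E_x\sqrt{\nu(y|x)}$. For $n\ge|y|$ we obtain
$$\Delta(xy)\le\frac{4h(x)}{\mu(y|x)\,\mathbb E_x\sqrt{\nu(y|x)}}=O(n^{-2}),$$
because the denominator tends to $\theta(y)^{3/2}>0$. For large $n$ this contradicts $\Delta(xy)>1/n$.

**Step 3: The Value of the Policy.** Apply Step 2 to every prefix of $y$. Since the agent is not exploring at $x$, it is not exploring at $xy$ for large $n$. By (1), the action $\pi'(y)$ has gap at most $\alpha$ in $\theta$. This holds at every history that $\pi'$ can reach in $\theta$, so $V^{\pi'}_\theta\ge V^*_\theta-\alpha/(1-\gamma)$. Combining the steps,
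$$V^*_{\theta'}-V^{\pi'}_{\theta'}\le\alpha+\frac\alpha{1-\gamma}<\varepsilon .$$
By continuity the left side is the limit of $V^*_\mu(x)-V^\pi_\mu(x)>\varepsilon$, which is a contradiction. □

*Proof (of Theorem 2).* Take $n$ from Lemma 3 and $\zeta:=1/n$. After a trigger $x$ all continuations of length at most $n$ are allowed, so $h(x)\ge\Delta(x)>n^{-2}$. By Lemma 3, a policy that takes only allowed actions can therefore make a mistake at time $t$ only if $h(x_{<t'})>n^{-2}$ for some $t'\in(t-n,t]$.

Let $F_\mu$ be the set of infinite histories on which the bound of Lemma 1 fails when $\delta$ is replaced by $w_\mu\delta$. Draw a deterministic policy $\pi$ by choosing a uniformly random allowed action independently at every history. The average of $\mu^\pi$ is $\mu^{\tilde\pi}$, so the expectation of $\sum_\mu\mu^\pi(F_\mu)$ is at most $\delta$. Fix a draw for which this sum is at most $\delta$. Outside $F_\mu$, that policy makes at most
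$$4n^4|\mathcal A|^{2n}\log\frac{2n}{w_\mu^2\delta}\le C\log\frac1{w_\mu\delta}$$
mistakes in $\mu$. □

## 5 Lower Bound on Sample-Complexity

One decoy makes a family as hard as the general problem, up to logarithmic factors in $K$. The construction generalises the phased example of Lattimore and Hutter (2014).

**Theorem 4.** *Let $0<\varepsilon<\alpha^*$, $\zeta>0$, $\delta<1/5$ and $K\ge2$. There is a class of $K$ environments in $\mathcal E_\zeta$ such that every policy, in one of them, makes at least $K/2$ mistakes with probability greater than $\delta$.*

**Counter-Example.** Let $\theta,\theta'$ be an $\alpha$-decoy with $\alpha>\varepsilon$. Choose $0<q<\min\{\zeta,1\}$ such that $\kappa:=q/(1-\gamma)^2$ satisfies $2\kappa<\alpha-\varepsilon$. At each time-step, with probability $q$, the environment emits $\bot$ with a fixed reward and a new *segment* begins. Otherwise it follows the regime of the current segment, which is $\theta$ or $\theta'$ started afresh.

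A *phase* consists of $L$ segments, where $L$ is large. Environment $\mu_0$ always uses $\theta$. For $1\le k<K$, environment $\mu_k$ uses $\theta'$ in phase $k$ and $\theta$ elsewhere.

*Proof.* From any possible history, an environment can be coupled with its current regime so that they differ within $i$ steps with probability at most $qi$. Hence all $\mu_k$ lie in $\mathcal E_\zeta$. Their optimal values and action-values are within $\sum_{i\ge1}\gamma^{i-1}qi=\kappa$ of those of the current regime.

Call an action a *probe* if its gap in $\theta$, given the history of the current segment, is at least $\alpha$. In $\mu_0$ a probe has gap at least $\alpha-2\kappa>\varepsilon$, so it is a mistake.

Consider a segment of $\mu_k$ with regime $\theta'$ that starts at history $x$. Let $p$ be the conditional probability that it contains a probe. Until a probe or $\bot$ occurs, the segment can be coupled with $\theta$. Therefore
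$$V^\pi_{\mu_k}(x)\le V^*_\theta+\kappa+\frac p{1-\gamma},\qquad V^*_{\mu_k}(x)\ge V^*_\theta+\alpha-\kappa .$$
So either the first step of the segment is a mistake, or $p\ge p_0:=(1-\gamma)(\alpha-\varepsilon-2\kappa)>0$. Which case holds is determined by $x$.

Suppose a policy violates the theorem, and let $E_k$ be the event that phase $k$ contains no probe. The measures $\mu_0^\pi$ and $\mu_k^\pi$ agree on this event. On $E_k$, either $\mu_k$ sees at least $K/2$ mistakes, or at least $L-K$ segments with $p\ge p_0$ pass without a probe. Thus for large $L$,
$$\mu_0^\pi(E_k)=\mu_k^\pi(E_k)\le\delta+(1-p_0)^{L-K}\le2\delta .$$
By Markov's inequality, with $\mu_0^\pi$-probability at least $1-4\delta>\delta$, more than $(K-1)/2$ phases contain a probe. Each probe is a mistake, which is a contradiction. □

**Corollary 5.** *For every family $\mathcal E$ exactly one of the following holds.*

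*(i) There is no decoy. For every $\varepsilon>0$ there is a $\zeta>0$ such that every countable class in $\mathcal E_\zeta$ has sample-complexity $O(\log\frac1{w_\mu\delta})$.*

*(ii) There is a decoy. For all small $\varepsilon$ and all $\zeta>0$, the set $\mathcal E_\zeta$ contains classes of every size $K\ge2$ with sample-complexity at least $K/2$.*

The neighbourhood is needed in (ii). Stationary two-armed bandits have decoys, but their sample-complexity is bounded independently of $K$.

## 6 Adaptivity at a Fixed Accuracy

When $\alpha^*>0$, Theorems 2 and 4 leave a window of accuracies open. For episodic problems we now determine the rate at every accuracy.

**Domains.** Interaction proceeds in rounds, with a finite set $\mathcal D$ of decisions and a finite set $\mathcal Y$ of outcomes. A *type* $\theta$ specifies, for each $a\in\mathcal D$, a distribution $P_{\theta,a}$ on $\mathcal Y$ and a loss $\ell_{\theta,a}\in\{0,1\}$. The agent sees only the outcome. A round with loss $1$ is a mistake.

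A *domain* is any non-empty set $\Theta$ of types. An environment over $\Theta$ chooses the type of each round as a function of all earlier decisions and outcomes. It is *oblivious* if the type depends only on the index of the round. We write $P_{\nu,a}$ and $\ell_{\nu,a}$ for the type that $\nu$ chooses at the current history.

In episodic reinforcement learning a decision is a policy for one episode and the outcome is the trajectory. The loss indicates that the policy is more than $\varepsilon$-suboptimal for that episode. Episodes of length one give the setting of Section 2 with $\gamma=0$.

Let $N(K,\delta)$ be the least integer $B$ such that every class of at most $K$ environments over $\Theta$ admits a policy that, in each member, makes more than $B$ mistakes with probability at most $\delta$. If there is no such $B$, then $N(K,\delta):=\infty$. From now on $\delta<1/16$, and
$$\lambda:=\log\frac1\delta,\qquad\Lambda:=\log\frac K\delta .$$

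**Information.** For non-negative weights $s$ on a list of types $(\theta_i)$, let $|s|:=\sum_is_i$ and $\ell(s,a):=\sum_is_i\ell_{\theta_i,a}$. With $v_i:=\sqrt{P_{\theta_i,a}}\in\mathbb R^{\mathcal Y}$ and the Euclidean norm, define
$$J(s,a):=\min_f\sum_is_i\|v_i-f\|^2=|s|-\frac{\|\sum_is_iv_i\|^2}{|s|}=\frac1{2|s|}\sum_{i,i'}s_is_{i'}\|v_i-v_{i'}\|^2.\tag{3}$$
This is non-decreasing and positively homogeneous in $s$. Using unit weights $\mathbf 1$ and the convention $0/0=0$, set
$$\rho_k:=\sup\Big\{\min_a\frac{\ell(\mathbf 1,a)}{J(\mathbf 1,a)}:\ \text{lists of at most }k\text{ types in }\Theta,\text{ repetitions allowed}\Big\}.$$

The algorithm adds two tempered posteriors. The first, $p$, is tilted towards environments in which the agent would have made many mistakes. The second, $u$, changes slowly and keeps the weight of every surviving environment from becoming too small.

> **Algorithm 2**
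>
> **Inputs:** $\delta$ and a class $\mathcal M$ of at most $K$ environments. Set $Z_\nu\leftarrow1$ and $W_\nu\leftarrow1$ for all $\nu$.
>
> At all times define, over the surviving environments,
> $$w_\nu:=\frac{W_\nu Z_\nu}K,\qquad u_\nu:=\frac\Lambda KZ_\nu^{1/\lambda},\qquad p:=\frac w{|w|},\qquad s:=p+\frac u\lambda .$$
> In each round:
>
> 1. Choose $a\in\mathcal D$ and $\eta\in[0,1]$ to maximise $\eta$ subject to $4\eta\,\ell(p,a)\le J(s,a)$.
> 2. Set $W_\nu\leftarrow W_\nu(1+\eta\ell_{\nu,a})$, and let $p',s'$ be the new values of $p,s$.
> 3. Let $f:=\sum_\nu s'_\nu\sqrt{P_{\nu,a}}$ and $\xi:=f^2/\|f\|^2$.
> 4. Play $a$, observe $y$, and set $Z_\nu\leftarrow Z_\nu\sqrt{P_{\nu,a}(y)/\xi(y)}$.
> 5. Remove every $\nu$ with $Z_\nu^2<\delta$.

The predictor $\xi$ is the information centre of order $1/2$ of Sibson (1969). If $\xi(y)=0$ or no environment survives, the agent continues arbitrarily. The algorithm is not told the domain, and the following bound depends only on the rounds it actually meets.

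**Theorem 6.** *Let $\eta_t$ be the value of $\eta$ in round $t$, and let $\sigma:=\Lambda/(2K\lambda)$. In every $\mu\in\mathcal M$, with probability at least $1-\delta$,*
$$\sum_{t=1}^\infty\eta_t\,\mathbb 1\{\text{round }t\text{ is a mistake}\}\le3\log\frac K\delta ,$$
*and at the start of every round $\min_\nu s_\nu\ge\sigma$ and $|s|\le6K\sigma$.*

*Proof.* While $\mu$ survives, $Z_\mu^{-2}$ is a non-negative supermartingale under $\mu$. So with probability at least $1-\delta$ it is never removed. Assume this from now on.

Consider $\Phi:=\log|w|+|u|$, which is initially at most $\Lambda$. Line 2 increases it by $\log(1+\eta\ell(p,a))\le J(s,a)/4$. Let $z_\nu$ be the factor in line 4. Since $\lambda\ge1$, that line changes $\Phi$ by
$$\log\sum_\nu p'_\nu z_\nu+\sum_\nu u_\nu(z_\nu^{1/\lambda}-1)\overset{(a)}\le\sum_\nu s'_\nu(z_\nu-1)\overset{(b)}=\|f\|-|s'|\overset{(c)}\le-\frac{J(s',a)}2\overset{(d)}\le-\frac{J(s,a)}4 .$$
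Here (a) uses the tangent bounds at $1$ for $\log z$ and $z^{1/\lambda}$. Step (b) holds for every outcome by the choice of $\xi$. Step (c) uses $\|f\|^2=|s'|^2-|s'|J(s',a)$, and (d) uses $s'\ge s/2$. Line 5 cannot increase $\Phi$. Thus $\Phi\le\Lambda$ at the start of every round.

Every survivor has $w_\nu\ge W_\nu e^{-\Lambda}\ge e^{-\Lambda}$. Hence $\log W_\mu\le2\Lambda$ and $|u|\le2\Lambda$. The first claim follows from $\log(1+\eta)\ge\eta\log2$. Every survivor also has $Z_\nu^{1/\lambda}\ge e^{-1/2}>1/2$, so $s_\nu\ge\sigma$. Finally, $|s|\le1+2\Lambda/\lambda\le6K\sigma$. □

**Theorem 7.** *For every domain and $K\ge2$,*
$$\frac{\rho_{\lfloor K/2\rfloor}}{96}-1\ \le\ N(K,\delta)\ \le\ 24\max\{1,\rho_{6K}\}\log\frac K\delta .$$

*Proof.* **Step 1: Upper Bound.** On the event of Theorem 6, list the current type of each survivor $\lfloor s_\nu/\sigma\rfloor$ times. The list has at most $6K$ entries, and $s_\nu/2\le\sigma\lfloor s_\nu/\sigma\rfloor\le s_\nu$. So some decision satisfies $\ell(p,a)\le\ell(s,a)\le2\rho_{6K}J(s,a)$. Therefore $\eta_t\ge\min\{1,1/(8\rho_{6K})\}$ in every round, and Theorem 6 gives the bound.

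**Step 2: The Hard Class.** Let $0<r<\rho_{\lfloor K/2\rfloor}$, and let $B\ge0$ be an integer with $B+1\le r/96$. It suffices to show that $N(K,\delta)>B$. Choose $\theta_1,\dots,\theta_k$ with $2k\le K$ and $\ell(\mathbf 1,a)>rJ(\mathbf 1,a)$ for all $a$. Let $\bar P_a:=\frac1k\sum_iP_{\theta_i,a}$. By (3) and convexity of the squared Hellinger distance,
$$\sum_i\big\|\sqrt{P_{\theta_i,a}}-\sqrt{\bar P_a}\big\|^2\le2J(\mathbf 1,a).\tag{4}$$

We define $2k$ environments, all initially *active*. Each has a count of its mistakes and a product $Z_\nu$ of the factors $\sqrt{P_{\nu,a}(y)/\bar P_a(y)}$. It *retires*, freezing both, once the count exceeds $B$ or $|Z_\nu-1|>1/2$. While at least $k$ environments are active, assign them types so that each entry of the list is used once or twice. Retired environments use $\theta_1$. When fewer than $k$ are active the construction stops, and all use $\theta_1$ thereafter.

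**Step 3: Change of Measure.** Put $d_\nu:=\|\sqrt{P_{\nu,a}}-\sqrt{\bar P_a}\|^2$. In each round the active environments make at least $\ell(\mathbf 1,a)\ge1$ mistakes between them. By (4), the sum of their $d_\nu$ is at most $4/r$ times that number. They make at most $2k(B+1)$ mistakes overall. So the construction stops, and the total of the $d_\nu$ is at most $8k(B+1)/r\le k/12$.

Run any policy with outcomes drawn from $\bar P_a$. While $\nu$ is active, $(Z_\nu-1)^2$ increases in conditional expectation by $Z_\nu d_\nu\le\frac32d_\nu$. The expected number of environments that finish with $|Z_\nu-1|>1/2$ is therefore at most $4\cdot\frac32\cdot\frac k{12}=\frac k2$.

More than $k$ environments retire. So for some $\nu$, with probability at least $1/4$, it retires with more than $B$ mistakes and $Z_\nu\ge1/2$. Its likelihood ratio at retirement is $Z_\nu^2$. Under $\nu$ the same event therefore has probability at least $1/16>\delta$. □

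## 7 Classification of Rates

Let $\bar\Theta$ be the closure of $\Theta$, where a type is regarded as a finite vector of probabilities and losses. A *ladder of height $j$* is a chain of non-empty finite sets
$$S_0\subseteq S_1\subseteq\dots\subseteq S_j\subseteq\bar\Theta,$$
together with a *rung* $i(a)\in\{0,\dots,j\}$ for each decision $a$, such that:

- all types in $S_{i(a)}$ have the same outcome distribution under $a$;
- $a$ is a mistake for at least one type in $S_{i(a)}$.

The *depth* of $\Theta$ is the least height of a ladder, or $\infty$ if there is none. The domain is *trivial* if some decision is never a mistake. It is *noisy* if there is a $b<\infty$ with $P_{\theta,a}\le bP_{\theta',a}$ for all $\theta,\theta'\in\Theta$ and all $a$. We take $b\ge3$.

**Theorem 8.** *Trivial domains have $N(K,\delta)=0$. Let $\Theta$ be a non-trivial domain of depth $j$. There are $c,C,K_0,\delta_0>0$, depending only on $\Theta$, such that the following hold for $K\ge K_0$ and $\delta\le\delta_0$.*

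*(a) If $j=0$, then $N(K,\delta)=\infty$.*

*(b) If $1\le j<\infty$, then $cK^{1/j}\le N(K,\delta)\le C(K\lambda)^{1/j}\Lambda^{1-1/j}$.*

*(c) If $j=\infty$, then $c\log K\le N(K,\delta)\le C\Lambda$.*

*If $\Theta$ is noisy, then the upper bounds in (b) and (c) are tight up to a constant factor, uniformly in $K$ and $\delta$. The upper bounds are attained by Algorithm 2, and the lower bounds hold for classes of oblivious environments.*

The next lemma explains why only reciprocals of integers appear. We read $1/\infty$ as $0$.

**Lemma 9.** *If $\Theta$ has depth $j\ge1$, then there is a $C$ with the following property. Let $\sigma\in(0,1]$, and let $p\le s$ be weights on a finite list of types in $\Theta$ with $|p|\le1$ and $\min_is_i\ge\sigma$. Then some decision satisfies $\ell(p,a)\le C\sigma^{-1/j}J(s,a)$.*

*Proof.* Group the types by their vector of losses. In each group of $s$-mass greater than one, scale $s$ down so that the mass is one. The resulting weights $\tilde s\le s$ have group masses $m_g\in[\sigma,1]$, and $\ell(p,a)\le\ell(\tilde s,a)$. If the lemma is false, then for every $n\ge2$ there is an example with
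$$\ell(\tilde s,a)>n\sigma^{-1/j}J(\tilde s,a)\quad\text{for all }a.\tag{5}$$

Let $f_a$ be the minimiser in (3) for $\tilde s$. Each group contains a representative $\theta_g$ with
$$m_g\big\|\sqrt{P_{\theta_g,a}}-f_a\big\|^2\le|\mathcal D|\,J(\tilde s,a)\quad\text{for all }a.\tag{6}$$
Indeed, divide the left side by $J(\tilde s,a)$ and sum over the decisions for which this is positive. The $\tilde s$-weighted average of that sum over the group is at most $|\mathcal D|$. For the other decisions all the distances vanish.

Put $R:=\sqrt n\,\sigma^{-1/j}$, and give group $g$ the level $\lfloor\log_R(1/m_g)\rfloor$. If $j$ is finite, then $1/m_g<R^j$, so there are at most $j$ distinct levels. Let $g(a)$ be the heaviest group for which $a$ is a mistake, which exists by (5). Then $\ell(\tilde s,a)\le2^{|\mathcal D|}m_{g(a)}$. A group $g$ whose level is at most that of $g(a)$ has $m_g\ge m_{g(a)}/R$. For such a group, (5) and (6) give
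$$\big\|\sqrt{P_{\theta_g,a}}-f_a\big\|^2\le|\mathcal D|\,2^{|\mathcal D|}/\sqrt n.\tag{7}$$

Pass to a subsequence along which the set of groups, their ordering by level (including ties) and the map $a\mapsto g(a)$ are constant, and the representatives converge. Let $S_i$ consist of the limits of the representatives in the $i+1$ lowest occupied levels. Let the rung of $a$ be the first index at which $g(a)$ is included. By (7) this is a ladder. Its height is less than $j$, which is a contradiction. □

*Proof (of Theorem 8).* **Step 1: Upper Bounds.** We have $\Lambda/\lambda\le1+\log K\le K$, so $\sigma=\Lambda/(2K\lambda)\le1$. On the event of Theorem 6, Lemma 9 gives $\eta_t\ge\min\{1,\sigma^{1/j}/(4C)\}$ in every round. The number of mistakes is then $O(\Lambda\sigma^{-1/j})$, as claimed in (b) and (c).

**Step 2: Reduction to the Closure.** Each construction below uses finitely many types and forces its mistakes within a fixed number of rounds. A type in $\bar\Theta$ can be replaced by one in $\Theta$ with the same losses and arbitrarily close distributions. This changes the probability of any event in those rounds arbitrarily little, uniformly over policies. After replacing $\delta$ by $2\delta$ we may therefore work over $\bar\Theta$, which is noisy if $\Theta$ is.

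Call a policy *$B$-safe* if, in each environment constructed, the probability of more than $B$ mistakes during those rounds is at most $\delta$.

**Step 3: Finite Depth.** Fix a ladder of height $j$, let $m:=|S_j|$, and pick $\theta_0\in S_0$. Let $P_0$ be the law of the history when the type is always $\theta_0$. Set $k:=1+\lfloor\lambda/(2\log b)\rfloor$ in the noisy case and $k:=1$ otherwise.

Take a complete $R$-ary tree of depth $j$. Its leaves correspond to consecutive blocks of $mB+k$ rounds, and the block of an inner node is the union of the blocks below it. For each node $v$ at depth $i$ and each $\theta\in S_i$, create an environment with type $\theta$ on the block of $v$ and $\theta_0$ elsewhere. There are at most $m(j+1)R^j$ environments, so for $j\ge1$ we can take $R=\Theta(K^{1/j})$.

A node at depth $i$ is *checked* if its block contains at least $k$ decisions of rung less than $i$. Decisions of rung at least $i$ have the same outcome distribution throughout $S_i$. So a history on which $v$ is unchecked has $P_0$-probability at most $\delta^{-1/2}$ times its probability in any environment belonging to $v$. When $k=1$ the two probabilities are equal.

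Call $v$ *exposed* if it is unchecked and its block contains more than $mB$ decisions of rung exactly $i$. In that case one of its environments sees more than $B$ mistakes. Hence for a $B$-safe policy,
$$P_0(v\text{ is exposed})\le m\sqrt\delta.\tag{8}$$

An unchecked leaf is exposed. If $(R/2-1)k\ge mB$, then an unchecked inner node with at least half of its children checked is also exposed. Let $\beta_i$ be the largest $P_0$-probability that a given node at depth $i$ is unchecked. By (8) and Markov's inequality,
$$\beta_j\le m\sqrt\delta,\qquad\beta_i\le m\sqrt\delta+2\beta_{i+1}.$$
The root is never checked, so $1=\beta_0\le2^{j+1}m\sqrt\delta$. This is false for small $\delta_0$.

If $j=0$ there are no inner nodes, so no policy is $B$-safe for any $B$. This proves (a). If $j\ge1$ we obtain $N(K,\delta)=\Omega(kK^{1/j})$, which proves (b). It also gives tightness for noisy domains when $\lambda\ge\log K$. The remaining range is covered by Lemma 11 in the appendix.

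**Step 4: Infinite Depth.** For each decision $a$ choose a type $\theta_a$ for which it is a mistake. Here $m:=|\mathcal D|\ge2$, since otherwise the depth would be zero. Use all sequences of these types of length $T:=\lfloor\log_mK\rfloor$. If the sequence is drawn uniformly, then each round is a mistake with conditional probability at least $1/m$. For large $K$, some environment therefore sees more than $T/(2m)$ mistakes with probability at least $1/2$. This proves (c).

In the noisy case, consider also the $m$ constant environments for $T:=\lfloor\lambda/(2\log b)\rfloor$ rounds. On every history one of them sees at least $T/m$ mistakes. For some environment this event has probability at least $1/m$ under the law of the first, and so at least $\sqrt\delta/m>\delta$ under its own law. Thus $N(K,\delta)=\Omega(\lambda)$. Together with (c) this gives $N(K,\delta)=\Omega(\Lambda)$. □

**Proposition 10.** *For every integer $j\ge1$ and every $0<\varepsilon\le1/8$, there is a noisy domain of Bernoulli bandits with $j+1$ arms that has depth $j$ at accuracy $\varepsilon$.*

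*Proof.* Let $c_0:=\frac12-\varepsilon$, and let $c_i:=\frac12+\frac{i\varepsilon}{2j}$ for $1\le i\le j$. For $0\le k\le j$, arm $i$ of type $\theta_k$ has mean
$$c_i\quad\text{if }i\ge k,\qquad\qquad c_k+\varepsilon+\frac\varepsilon{4j}\quad\text{if }i<k .$$
All means lie in $[\frac14,\frac34]$, and arm $k$ is the only arm with gap greater than $\varepsilon$ in $\theta_k$. The sets $S_i:=\{\theta_0,\dots,\theta_i\}$ form a ladder in which arm $i$ has rung $i$.

In any ladder, the set at the rung of arm $i$ contains $\theta_i$. For $i<j$ it cannot contain $\theta_{i+1}$, in which that arm has a different mean. The rungs therefore increase strictly with $i$, and the height is at least $j$. □

Non-trivial reinforcement learning domains in which every decision reveals the whole reward vector have infinite depth. In a putative ladder, the types at the highest rung used would all have the same distribution, and their common optimal decision would be a mistake for none of them.

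The same reasoning shows that no reinforcement learning domain has depth zero. So for fixed alphabets, episode length and $\varepsilon$, Theorem 8 always gives $N(K,\delta)=O(K\log\frac1\delta)$. In particular, the additional factor $\log K$ that Lattimore and Hutter (2014, Section 5) attribute to non-stationarity at $\gamma=0$ does not arise. In their example only the test of the true environment has to be reliable, so no union bound over the phases is needed.

## 8 Conclusion

We have shown that Solomonoff's bound extends robustly to discounted reinforcement learning exactly when the family has no decoy. Otherwise some classes need linearly many mistakes. In episodic problems at a fixed accuracy, the only exponents between these extremes are $1/2,1/3,\dots$, and all of them appear already for Bernoulli bandits.

The results have three limitations. They describe the hardest classes of each size built from a given family, and an individual class may be easier. The constants in Theorems 2 and 8 come from compactness and may be very large, whereas those in Theorems 6 and 7 are universal. Finally, the lower bounds are for deterministic policies. A stochastic policy judged by its average value can explore with small probability without being charged, which is a different problem.

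The main open question is which rates occur for $\gamma>0$ in the window $\alpha^*\le\varepsilon\le(1+\frac1{1-\gamma})\alpha^*$. There are infinitely many relevant policies in that case, so Lemma 9 does not apply.

## A The Sharp Lower Bound for Noisy Domains

**Lemma 11.** *Let $\Theta$ be noisy with depth $1\le j<\infty$. For large $K$, small $\delta$ and $\lambda\le\log K$,*
$$N(K,\delta)=\Omega\big((K\lambda)^{1/j}(\log K)^{1-1/j}\big).$$

*Proof.* We use the ladder, the reduction to $\bar\Theta$, and the symbols $m,\theta_0,P_0,k$ from Steps 2 and 3 of the proof of Theorem 8. Let $c:=\min\{\frac1{2m},\frac1{2eb^3}\}$, and define
$$R:=\Big(\frac{K\lambda}{\log K}\Big)^{1/j},\qquad\kappa:=\Big\lfloor\frac{\log K}{10j\log b}\Big\rfloor,\qquad X:=cR\kappa,\qquad B:=\Big\lfloor\frac X{2m}\Big\rfloor .$$
Then $B$ has the claimed order, and $(K/\log K)^{1/j}\le R\le K^{1/j}$. All limits below are as $K\to\infty$, uniformly in $\lambda$. We build a class for which no policy is $B$-safe.

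**Step 1: Forcing Decisions of Low Rung.** Take $G:=\lfloor K/(2m)\rfloor$ consecutive blocks of $mB+k$ rounds, giving $T\le K^3$ rounds in total. For each block and each $\theta\in S_j$, create an environment with type $\theta$ on that block and $\theta_0$ elsewhere.

Give a decision of rung $i$ the *weight* $R^{-i}$ if $i<j$, and weight zero if $i=j$. Let $\tau$ be the first round in which the total weight reaches $X$, or $T$ if it never does. The total weight up to $\tau$ is at most $2X$.

The blocks behave like the leaves of the earlier tree. By (8) and Markov's inequality, a $B$-safe policy checks at least half of them with $P_0$-probability at least $1-2m\sqrt\delta\ge3/4$. In that case the total weight is at least
$$\frac{Gk}2R^{1-j}\ge\frac{R\log K}{16m\log b}\ge X.\tag{9}$$

**Step 2: Codewords.** Add $n:=\lfloor K/2\rfloor$ oblivious environments, called *codewords*. A decision $a$ *strikes* a codeword if its current type is outside $S_{i(a)}$. Let $n':=\lceil nb^{-2\kappa}\rceil$, so that $n'=\Omega(K^{1-1/(5j)})$. We claim that the codewords can be chosen so that every sequence of decisions satisfies:

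(i) fewer than $n'$ codewords are struck $\kappa$ or more times by round $\tau$;

(ii) if the weight reaches $X$, then fewer than $n'$ codewords have at most $B$ mistakes by round $\tau$;

(iii) each decision of rung $i$ strikes at most $2nR^{-i-1}$ codewords, and none if $i\ge j-1$.

Choose all $nT$ entries independently. A type $\theta\in S_{j-1}\setminus\{\theta_0\}$ that first appears in $S_i$ has probability $R^{-i}/m$. The remaining probability, which is at least $1/m$, goes to $\theta_0$. A decision of rung $i<j$ is then a mistake with probability at least $R^{-i}/m$. It strikes with probability at most $R^{-i-1}$, and decisions of rung at least $j-1$ never strike.

For $i\le j-2$ we have $nR^{-i-1}\ge K^{1/j}/3$. So (iii) holds with probability tending to one, by Chernoff's bound and a union bound over rounds and rungs.

Now fix a sequence of decisions. A given codeword is struck $\kappa$ times by round $\tau$ with probability at most
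$$\frac{(2X/R)^\kappa}{\kappa!}\le(2ec)^\kappa\le b^{-3\kappa}.$$
If the weight reaches $X$, then by Chernoff's bound the codeword has at most $B$ mistakes on decisions of rung less than $j$ with probability at most $e^{-X/(8m)}$.

An event of probability $\beta$ occurs for at least $n'$ independent codewords with probability at most $\binom n{n'}\beta^{n'}\le(eb^{2\kappa}\beta)^{n'}$. So for this sequence (i) fails with probability at most $e^{-n'}$. Property (ii), counting only mistakes of rung less than $j$, fails with probability $e^{-\Omega(Xn')}$.

The first event depends only on the positions and values of the decisions of rung at most $j-2$ up to $\tau$. There are at most $2XR^{j-2}$ of these, giving $\exp(O(K^{1-1/j}\log^2K))$ cases. The second depends only on the at most $2XR^{j-1}$ decisions of rung less than $j$ up to $\tau$, giving $\exp(O(XK^{1-1/j}\log K))$ cases. Since $K^{1-1/j}\log^2K=o(n')$, both union bounds tend to zero. Fix codewords satisfying (i)–(iii).

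**Step 3: Change of Measure.** Suppose the policy is $B$-safe. For a codeword $\nu$, let $\tilde\nu$ follow $\nu$ until it has been struck $\kappa$ times, and use $\theta_0$ afterwards. The likelihood ratio of $\tilde\nu$ to $P_0$ always lies in $[b^{-\kappa},b^\kappa]$. Let $\mathbb P$ be the joint law of a uniformly chosen codeword $\nu$ and the history up to $\tau$ under $\tilde\nu$.

On each history, the exceptional codewords in (i) and (ii) make up a fraction at most $2b^{-2\kappa}$ of all codewords. So $\nu$ is exceptional with $\mathbb P$-probability at most $2b^{-\kappa}=o(1)$.

Under $\mathbb P$ the posterior probability of each codeword is at most $b^{2\kappa}/n$. By (iii), after a decision $a$ of rung $i$ the predictive distribution has the form
$$(1-\phi)P_{\theta_0,a}+\phi P',\qquad\text{where }P'\le bP_{\theta_0,a}\text{ and }\phi\le2b^{2\kappa}R^{-i-1},$$
with $\phi=0$ if $i=j$. Its relative entropy from $P_{\theta_0,a}$ is at most its $\chi^2$-divergence, which is at most $b\phi^2$. By the chain rule, the relative entropy of the history under $\mathbb P$ from $P_0$, up to round $\tau$, is at most
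$$\frac{8b^{4\kappa+1}X}{R^2}=O\Big(\frac{K^{2/(5j)}\log K}R\Big)=o(1).$$

By Pinsker's inequality and (9), the weight reaches $X$ with $\mathbb P$-probability at least $3/4-o(1)$. So with probability at least $1/2$ the weight reaches $X$ and $\nu$ is not exceptional. On this event $\nu$ and $\tilde\nu$ assign the same probability to the history, and $\nu$ sees more than $B$ mistakes. Some codeword therefore sees more than $B$ mistakes with probability at least $1/2$ under its own law, which contradicts $B$-safety. □
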